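# Limit Laws for Multiple Local Alignment From Nested Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple local alignment selects one sub-string from each of $r$ sequences so as to maximize the total score of the aligned columns. For independent random sequences, the growth rate of the best gapless score has been known since the work of Dembo, Karlin and Zeitouni in 1994. Their limit law concerns two sequences and requires an entropy condition. We obtain the limit law for any number of sequences, with arbitrary letter distributions and polynomially related lengths. No entropy condition is imposed, and our non-degeneracy assumptions hold for almost every score function and choice of length exponents. The limit is Gumbel, but its scale and centering are set by a hierarchy of up to $r$ groups of sequences. The high-scoring alignments form a tree whose generation sizes are asymptotically discrete stable. The proof adapts a device from watermark detection, in which each window of a text is replaced by its randomization $p$-value against a resampled key. We apply this device recursively, with each group of sequences serving as the key in turn.

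## 1 Introduction

Given several DNA sequences, proteins or texts, one often asks whether they share a passage that is too similar to be explained by chance. The usual statistic is the largest score of a local alignment. For two sequences of lengths $n_1$ and $n_2$, it is calibrated by the Karlin–Altschul formula $P(M<t)\approx\exp(-Cn_1n_2e^{-\theta t})$. For $r$ sequences, the natural guess replaces $n_1n_2$ by $n_1\cdots n_r$.

This guess can fail even for uniform letters and a symmetric score. A high-scoring alignment needs unusual material from every subset of the sequences, and any of the $2^r-1$ subsets may run short of it. Many alignments then share the same rare sub-strings, and a direct Poisson approximation breaks down. We handle this dependence with the construction that Li, Li and Zhang (2024) use to segment watermarked texts. They hold the text fixed, scan each of its windows against resampled keys, and work with the resulting $p$-values in place of the text. We let one group of sequences act as the key and the others as the text. The array of $p$-values becomes the new data, another group becomes the key, and we continue until no sequence is left.

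We prove that this recursion gives the null distribution of the best score, provided that the groups are removed in the order prescribed by a convex program. We then solve the recursion asymptotically. The answer covers the classical phase, phases with several levels, the boundaries where levels merge, and phases in which some sequences are so long that their lengths no longer matter.

### 1.1 Related works and contributions

Arratia and Waterman (1985) found a phase transition in the growth rate of the longest exact match between sequences with different laws. Distributional results for matching words were obtained by Arratia, Gordon and Waterman (1986), by Neuhauser (1996), and for several sequences by Karlin and Ost (1988). Related questions for orbits of dynamical systems are studied by Barros and Rousseau (2021) and Aimino et al. (2026).

For general scores, Dembo, Karlin and Zeitouni (1994a) proved a strong law with a variational constant, which extends to more than two sequences. In a second paper (1994b), they proved the formula of Karlin and Altschul (1990) for two sequences under their entropy condition (E′). Hansen (2006) treated two Markov chains under an analogous condition, and Basrak and Planinić (2021) obtained the point process limit under (E′). Prakash and Tompa (2005) proposed significance scores for multiple alignments under simplifying assumptions.

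The structure we find has a Gaussian precedent in the generalized random energy model (Derrida, 1985; Ruelle, 1987; Bovier and Kurkova, 2004). Bolthausen and Kistler (2006, 2009) showed that a non-hierarchical version of that model selects a chain of subsets and, under an irreducibility condition, is ultrametric. Their energies are sums of independent Gaussian variables indexed by subsets. Alignment scores have no such independent decomposition, and the sub-strings overlap and vary in length.

This paper makes two contributions.

(a) We reduce the null law of a multiple alignment score to nested randomization $p$-values of a single window; see Theorem 1.

(b) We derive the limit law and the tree structure of the high-scoring alignments; see Theorems 2–3. The case of one level containing all the sequences is the expected extension of Dembo, Karlin and Zeitouni (1994b). We know of no earlier limit law for general scores and $r\ge3$ outside that case.

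## 2 Problem setup

### 2.1 Alignments and their composition

For $j\in[r]=\{1,\dots,r\}$, let $X^j=(X^j_i)_{i\in\mathbb Z}$ be independent i.i.d. sequences. The law $\mu_j$ of $X_i^j$ has full support on a finite alphabet $\mathcal V_j$ with at least two letters. For $A\subseteq[r]$, write $\mathcal V_A$ and $\mu_A$ for the product alphabet and product law, and put $\mu=\mu_{[r]}$. Let $F:\mathcal V_{[r]}\to\mathbb R$ satisfy $\mathbb E_\mu F<0<\max F$. The best gapless local alignment score is
$$M=\max_{l\ge0}\ \max_{0\le a_j\le n_j-l}\ \sum_{i=1}^lF(X^1_{a_1+i},\dots,X^r_{a_r+i}).$$
Put $T=\log n$. We assume that, as $n\to\infty$,
$$\log n_j=\beta_jT+o(\sqrt T),\qquad \beta_j>0.$$

For a law $\alpha$ on $\mathcal V_{[r]}$, let $\alpha_A$ be its marginal and $D_A$ the Kullback–Leibler divergence of $\alpha_A$ from $\mu_A$. With $\beta(A)=\sum_{j\in A}\beta_j$, the variational problem of Dembo, Karlin and Zeitouni takes the form
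$$\text{maximize }\ \ell\,\mathbb E_\alpha F\quad\text{subject to}\quad \ell\ge0,\quad \ell D_A\le\beta(A)\ \text{ for all }A\subseteq[r].\tag{1}$$
Here $\ell T$ represents the length of the alignment and $\alpha$ its composition. Fix a maximizer $(\alpha,\ell)$, and call $A$ *tight* if $\ell D_A=\beta(A)$. We use the following conditions.

**(a)** The tight sets form a chain $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_K$.

**(b)** The law $\alpha_{A_K}$ has full support, and $F^*(x_{A_K}):=\max_{x_{[r]\setminus A_K}}F(x)$ is not a function of $x_{A_{k}}$ alone for any $k<K$.

Define
$$B_k=A_k\setminus A_{k-1},\qquad N_k=\prod_{j\in B_k}n_j,\qquad f_k(x)=\log\frac{\alpha(x_{B_k}\mid x_{A_{k-1}})}{\mu_{B_k}(x_{B_k})}.$$

**Proposition 1.** Problem (1) has a maximizer, and every maximizer has the following properties.

(i) If $A$ and $A'$ are tight, so are $A\cup A'$ and $A\cap A'$. Moreover, $x_{A\setminus A'}$ and $x_{A'\setminus A}$ are conditionally independent under $\alpha$ given $x_{A\cap A'}$.

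(ii) Under (a) and (b), we have $F=F^*$ on the support of $\alpha$, and there are unique $0<\theta_1\le\dots\le\theta_K<\infty$ with
$$F^*=\sum_{k=1}^Kf_k/\theta_k.\tag{2}$$
Conversely, a feasible pair satisfying (a), (b) and these conclusions is a maximizer.

Thus (a) can fail only when $\alpha$ has an exact conditional independence.

Put $F_k=\sum_{i\le k}f_i/\theta_i$. Set $\epsilon_k=1$ if $k=K$ or $\theta_k<\theta_{k+1}$, and $\epsilon_k=0$ otherwise. Let $G_1$ be the closed subgroup of $\mathbb R$ generated by the values of $F_1$. For $k\ge2$, let $G_k$ be the closed subgroup generated by the differences $F_k(x)-F_k(x')$ with $x_{A_{k-1}}=x'_{A_{k-1}}$.

**(c)** $G_k=\mathbb R$ whenever $\epsilon_k=1$. For $k=K$ we also allow the *integer case*, in which $F^*$ is integer-valued and $G_K=\mathbb Z$.

In the integer case, all thresholds $t$ below are integers.

**Proposition 2.** For any $\mu_1,\dots,\mu_r$, Conditions (a)–(c) hold for Lebesgue-almost every $(F,\beta)$ with $\mathbb E_\mu F<0<\max F$ and $\beta\in(0,\infty)^r$.

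**Example 1 (One level).** Suppose that the $\mu_j$ are equal, the $\beta_j$ are equal, and $F$ is symmetric but not a sum of one-letter functions. Take $\alpha=\mu e^{\theta F}$, where $\theta>0$ solves $\mathbb E_\mu e^{\theta F}=1$. By (A.1) below, $D_A$ is a convex function of $|A|$. It is not linear, since $\alpha$ is not a product law. Hence $D_A/|A|<D_{[r]}/r$ for $0<|A|<r$, and $K=1$. Conditions (a)–(c) always hold here, after rescaling $F$ if its values lie in some $d\mathbb Z$.

**Example 2 ($r$ levels).** Choose $\alpha$ with full support outside the null set in the proof of Proposition 2. Take $A_k=[k]$, $\ell=1$ and $\beta_k=D_{[k]}-D_{[k-1]}$. Choose any $0<\theta_1<\dots<\theta_r$ and define $F$ by (2). The pair $(\alpha,1)$ is feasible by (A.1), and (a)–(c) hold with $K=r$.

### 2.2 Nested randomization

Consider an array of i.i.d. columns $W_i\sim\mu_{A_K}$, $i\in\mathbb Z$, and let $\mathcal F_k$ be generated by its rows in $A_k$. For an event $E$ concerning this array, define
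$$p_K=\mathbf 1_E,\qquad \Lambda_{k-1}=N_k\,\mathbb E[p_k\mid\mathcal F_{k-1}],\qquad p_{k-1}=1-e^{-\Lambda_{k-1}},\tag{3}$$
for $k=K,\dots,1$. Write $\Lambda(E)=\Lambda_0$.

Let $L=\lceil T^{r+3}\rceil$, and call columns $1,\dots,L$ the *window*. Let $E_t$ be the event that some segment of the window has $F^*$-score at least $t$. For $E=E_t$, the variable $p_{K-1}$ is a scan $p$-value. It is the chance of reaching $t$ when the rows in $A_{K-1}$ are held fixed and a Poisson$(N_K)$ number of fresh keys is tried. The later steps randomize the remaining rows, one group at a time.

Define the centering
$$m_n=\sum_{k=1}^K\frac{\log N_k}{\theta_k}-\frac{\log\log n}{2}\left(\sum_{k=1}^K\frac{\epsilon_k}{\theta_k}-\frac1{\theta_1}\right).\tag{4}$$

**Theorem 1.** Under (a) and (b), for $t=m_n+O(1)$,
$$P(M<t)=\exp\{-\Lambda(E_t)/L\}+o(1).$$

In the data, all windows are compared with the same sequences. Theorem 1 says that each may be given independent copies of them, at every level of the chain.

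## 3 The limit law

The limiting constant has two factors. The first describes the ends of an alignment. For a bounded function $Z$ of the array, put
$$Z_K=Z,\qquad Z_{k-1}=\theta_k^{-1}\log\mathbb E[e^{\theta_kZ_k}\mid\mathcal F_{k-1}].\tag{5}$$
Let $\Psi_v=e^{\theta_1Z_0}$ for $Z=\max_{0\le j<v}\sum_{i=1}^jF^*(W_i)$. Lemma 4 shows that $H=\lim_{v\to\infty}\Psi_v/v$ exists in $(0,1]$. This is a mixed-norm version of the constant of Pickands (1969).

The second factor describes fluctuations of the composition. For $z\in\mathbb R^{\mathcal V_{A_{k-1}}}$, let $\zeta_k(z)$ be a Gaussian vector indexed by $\mathcal V_{A_k}$, with independent blocks indexed by $x\in\mathcal V_{A_{k-1}}$. Writing $q_x$ for the conditional law $\alpha(\cdot\mid x)$ on $\mathcal V_{B_k}$, block $x$ has mean $z(x)q_x$ and covariance $\ell\alpha_{A_{k-1}}(x)\{\operatorname{diag}(q_x)-q_xq_x^\top\}$. For $k=1$ there is one block, and $z$ is a scalar.

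Let $\phi_k(z)$ be the density of $\langle F_k,\zeta_k(z)\rangle$ at zero. Set $\gamma_{K-1}=\phi_K/\theta_K$, or $\gamma_{K-1}=\phi_K/(1-e^{-\theta_K})$ in the integer case. For $k=K-1,\dots,1$, put $\rho_k=\theta_k/\theta_{k+1}$ and $\zeta=\zeta_k(z)$, and define
$$\gamma_{k-1}(z)=\begin{cases}\theta_k^{-1}\Gamma(1-\rho_k)\,\phi_k(z)\,\mathbb E[\gamma_k(\zeta)^{\rho_k}\mid\langle F_k,\zeta\rangle=0],&\rho_k<1,\\[2pt] \mathbb E[\gamma_k(\zeta)\mathbf 1\{\langle F_k,\zeta\rangle<0\}],&\rho_k=1.\end{cases}\tag{6}$$
By induction, these functions are bounded, continuous and positive.

**Theorem 2.** Under (a)–(c), the constant $C_*=H^2\int_{\mathbb R}\gamma_0(z)\,dz$ is positive and finite, and
$$\sup_t\left|P(M<t)-\exp\{-C_*e^{-\theta_1(t-m_n)}\}\right|\to0.$$

**Remark 1.** Compared with the Karlin–Altschul formula, there are three changes. (i) A sequence in $B_k$ enters through $n_j^{\theta_1/\theta_k}$ in place of $n_j$. (ii) The length of a sequence outside $A_K$ does not enter. (iii) Each distinct value $\theta>\theta_1$ among the $\theta_k$ lowers the centering by $(2\theta)^{-1}\log\log n$.

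### 3.1 The tree of high-scoring alignments

Call an alignment *high* if its score is at least $t$. Two alignments *overlap in sequence $j$* if their sub-strings in that sequence intersect.

**Theorem 3.** Assume (a)–(c), $A_K=[r]$ and $t=m_n+O(1)$.

(i) With probability tending to one, the set of sequences in which any two high alignments overlap is one of $A_0,\dots,A_K$. Moreover, for each $k$, overlapping in every sequence of $A_k$ is an equivalence relation on the high alignments.

(ii) Let $\nu_k$ be the number of classes of this relation. For $1\le k\le K$ and $0\le s<1$,
$$\mathbb E s^{\nu_k}=\exp\left\{-C_*e^{-\theta_1(t-m_n)}(1-s)^{\theta_1/\theta_k}\right\}+o(1).$$

Thus $\nu_1$ is asymptotically Poisson. When $\theta_k>\theta_1$, the approximating law of $\nu_k$ is discrete stable with index $\theta_1/\theta_k$ and has infinite mean.

## 4 Numerical illustration

Take three uniform DNA sequences. Let $F=1$ if all three letters agree, $F=-1$ if exactly two agree, and $F=-2$ otherwise. This is one third of the sum-of-pairs score with match $+1$ and mismatch $-2$. Suppose $n_1=n_2\le n_3=n$, and put $\kappa=\beta_1+\beta_2$.

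The one-level solution has $e^\theta=(15+\sqrt{249})/2$. For this solution, $\{1,2\}$ is slack when $\kappa>\kappa_c\approx0.964$. Below $\kappa_c$ we use the chain $\{1,2\}\subset\{1,2,3\}$. With $u=e^{\theta_2}$ and $\rho=\theta_1/\theta_2$, the normalization of $\alpha$ reads
$$\frac14\left(\frac{u+3u^{-1}}4\right)^\rho+\frac34\left(\frac{u^{-1}+u^{-2}}2\right)^\rho=1,$$
and tightness gives $\kappa=D_{\{1,2\}}/(D_{[3]}-D_{\{1,2\}})$. As $\theta_2$ runs from $\theta$ to infinity, this ratio moves continuously from $\kappa_c$ to $\kappa_s=2\log3/(7\log2)\approx0.453$. For $\kappa<\kappa_s$, the only nonempty tight set is $\{1,2\}$, and $F^*=\pm1$.

The other constraints are slack. For singletons this holds because the marginals are uniform. For $\{1,3\}$ and $\{2,3\}$ it follows from symmetry when $\kappa>\kappa_c$ and from (A.1) otherwise. In $(\kappa_s,\kappa_c)$, the ratio of the two values of $F_1$ is a non-constant analytic function of $\theta_2$. Theorem 2 therefore covers all but countably many $\kappa\in(0,2]$.

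The table gives evaluations of these formulas; no simulation is involved.

| $\kappa$ | Nonempty tight sets | $(\theta_k)$ | $\lim M/\log n$ | Karlin–Altschul guess |
|---|---|---|---|---|
| 2 | $\{1,2,3\}$ | 2.734 | 1.097 | 1.097 |
| $\kappa_c$ | $\{1,2\},\{1,2,3\}$ | 2.734, 2.734 | 0.718 | 0.718 |
| 0.793 | $\{1,2\},\{1,2,3\}$ | 2.004, 4.008 | 0.645 | 0.656 |
| 0.4 | $\{1,2\}$ | 1.099 | 0.364 | 0.512 |

For two uniform sequences with a match–mismatch score, both tilted marginals are uniform, so these transitions do not occur.

## 5 Discussions

Nested randomization determines the null law of the gapless multiple alignment score for almost every score function and choice of length exponents. For a given score, the assumptions can be checked from the solution of (1).

The exceptional cases remain open. They include incomparable tight sets, boundary points such as $\kappa_s$, and lattice structures excluded by (c). Theorem 1 still applies in the last case, where we expect periodic corrections. We have not obtained a rate of convergence, and we do not treat gaps or dependent letters.

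# Appendix

## A Proofs of the main results

**Proof of Proposition 1.** A point mass at a maximizer of $F$, with small $\ell$, gives a positive value in (1). If $\mathbb E_\alpha F\ge0$, then $D_{[r]}$ is bounded away from zero, so $\ell$ is bounded. Hence a maximizer exists. Some nonempty set is tight, since otherwise $\ell$ could be increased.

(i) Since $\mu$ is a product law,
$$D_{A\cup A'}+D_{A\cap A'}-D_A-D_{A'}=I_\alpha(x_{A\setminus A'};x_{A'\setminus A}\mid x_{A\cap A'})\ge0,\tag{A.1}$$
where $I_\alpha$ denotes conditional mutual information. The same combination of the values of $\beta$ is zero. Together with feasibility, this gives (i).

(ii) Use the variable $\pi=\ell\alpha$. The functions $\mathcal D_A(\pi)=\ell D_A$ are convex and positively homogeneous, and $\pi=\mu$ is strictly feasible. By convex duality there are $\lambda_A\ge0$, supported on nonempty tight sets, such that $\pi$ maximizes
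$$\langle\pi,F\rangle-\sum_A\lambda_A\mathcal D_A(\pi)\tag{A.2}$$
over all nonnegative measures. The penalty depends only on $\pi_{A_K}$, so $F=F^*$ on the support of $\pi$. Differentiating in $\pi_{A_K}$ gives
$$F^*=\sum_k\lambda_{A_k}\log(\alpha_{A_k}/\mu_{A_k}).$$
Condition (b) forces $\lambda_{A_K}>0$, and (2) follows with $1/\theta_k=\sum_{i\ge k}\lambda_{A_i}$.

Tightness gives
$$\ell\,\mathbb E_\alpha f_k=\beta(B_k)>0.\tag{A.3}$$
Since $\mathbb E_\mu[e^{f_k}\mid x_{A_{k-1}}]=1$, it follows that $f_k$ is not a function of $x_{A_{k-1}}$. So the $f_k$ are linearly independent, which proves uniqueness. Conversely, the stated properties make $\pi$ a maximizer of the concave function (A.2) with complementary slackness, and hence a maximizer of (1). ∎

**Proof of Proposition 2.** We may assume that the values of $F$ are distinct. The optimal multipliers are the $\lambda\ge0$ for which (A.2) is nonpositive everywhere and $\sum_A\lambda_A\beta(A)$ equals the value of (1). They form a compact set. Choose one that maximizes $\sum_A\lambda_A|A|^2$.

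Its support is a chain, by the standard uncrossing argument. Indeed, moving mass from incomparable sets to their union and intersection preserves optimality by (A.1) and increases this sum. Write the chain as $J_1\subsetneq\dots\subsetneq J_k=A$. There are finitely many chains, so we treat one at a time.

By (A.2), $\alpha$ is supported on the maximizers of $F(x_A,\cdot)$, and is therefore determined by $F$ and $\alpha_A$. The law $\alpha_A$ has full support, because the derivative of $\mathcal D_A$ at a zero coordinate is $-\infty$. With $F^A=\max_{x_{[r]\setminus A}}F$, we obtain
$$F^A=\sum_i\lambda_{J_i}\log(\alpha_{J_i}/\mu_{J_i}),\qquad \beta(J_i)=\ell D_{J_i}.$$
Thus $(F^A,\beta(J_1),\dots,\beta(J_k))$ is a smooth function of $(\alpha_A,\ell,\lambda)$. Both spaces have dimension $|\mathcal V_A|+k$, so this function maps null sets to null sets.

Call $\alpha_A$ *exceptional* if it has a nontrivial conditional independence between groups of coordinates, or if some chain in $A$ gives a group $G_i\ne\mathbb R$. The latter property does not depend on the $\theta_i$. The exceptional laws form a null set. Conditional independence is a nontrivial polynomial condition. Each $G_i$ has two generators whose ratio is a non-constant analytic function of $\alpha_A$, namely two values if $i=1$, and two differences with distinct conditioning letters otherwise. This ratio is irrational almost everywhere.

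The map $(F,\beta)\mapsto(F^A,\beta(J_1),\dots,\beta(J_k))$ coincides piecewise with surjective linear maps. Hence $\alpha_A$ is not exceptional for almost every $(F,\beta)$.

Next, $\pi_A$ maximizes $\langle\pi_A,F^A\rangle$ under the constraints for $J_1,\dots,J_k$ alone. Any other solution maximizes the same Lagrangian. Since $\mathcal D_A$ is strictly convex in $\pi_A$ except along rays, that solution is proportional to $\pi_A$, and hence equal to it. So $\pi$ is determined by $F$, $(\beta_j)_{j\in A}$ and the chain. Tightness of a set not contained in $A$ then confines $(\beta_j)_{j\notin A}$ to a hyperplane.

By Fubini's theorem, for almost every $(F,\beta)$ all tight sets lie in $A$ and $\alpha_A$ is not exceptional. Proposition 1(i) gives (a) with $A_K=A$. Full support and $\lambda_A>0$ give (b), and (c) holds because $\alpha_A$ is not exceptional. ∎

**Conventions.** Except in the last step of the proof of Theorem 1, we keep only the sequences in $A_K$ and write $F$ for $F^*$. We assume that $1\in A_1$ and $t=m_n+O(1)$. The positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$. For vectors, $|\cdot|$ is the $\ell^1$ norm.

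For a segment $I$ of columns, write $f(I)=\sum_{i\in I}f(W_i)$. Let $Q_I$ be the law under which the columns are independent, with law $\alpha$ in $I$ and $\mu$ elsewhere. By (4) and (A.3),
$$t=\ell T\,\mathbb E_\alpha F+o(\sqrt T),\qquad e^{-\theta_1t}\prod_kN_k^{\theta_1/\theta_k}\le CT^{r/2}.\tag{A.4}$$

Recursion (3) describes a random tree. Its root, at level 1, carries the rows in $A_1$. For $k\ge2$, each vertex at level $k-1$ has a Poisson$(N_k)$ number of children, and each child adds independent rows in $B_k$. Then
$$\Lambda(E)=N_1P(\text{the array at some level-}K\text{ vertex belongs to }E).\tag{A.5}$$
In particular, $\Lambda$ is monotone and subadditive.

The first lemma iterates the fractional moment bound of Gallager (1965).

**Lemma 1.** Let $E\subseteq\{F(I)\ge t\}$ and $V=e^{-\theta_K(F(I)-t)}\mathbf 1_E$. Then
$$\Lambda(E)\le e^{-\theta_1t}\prod_kN_k^{\theta_1/\theta_k}\,Q_I[V]^{\theta_1/\theta_K}.$$
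Let each $a_j$ range over a set of $n_j'$ integers. The probability that some array $(X^j_{a_j+i})_{i,j}$ belongs to $E$ satisfies the same bound, with $N_k$ replaced by $\prod_{j\in B_k}n'_j$.

**Proof.** We show by downward induction that
$$p_k\le\exp\Big\{\theta_k\Big(F_k(I)-t+\sum_{i>k}\frac{\log N_i}{\theta_i}\Big)\Big\}\,Q_I[V\mid\mathcal F_k]^{\theta_k/\theta_K}.$$
For $k=K$ this is an equality. For $\mathcal F_k$-measurable $Y\ge0$, we have $\mathbb E[e^{f_k(I)}Y\mid\mathcal F_{k-1}]=Q_I[Y\mid\mathcal F_{k-1}]$. Jensen's inequality therefore gives
$$\Lambda_{k-1}\le\exp\Big\{\theta_k\Big(F_{k-1}(I)-t+\sum_{i\ge k}\frac{\log N_i}{\theta_i}\Big)\Big\}\,Q_I[V\mid\mathcal F_{k-1}]^{\theta_k/\theta_K}.$$
For $k\ge2$, use $p_{k-1}\le\min(1,\Lambda_{k-1})\le\Lambda_{k-1}^{\theta_{k-1}/\theta_k}$ to continue. For $k=1$ we have the claim.

For the second statement, fix $(a_j)_{j\in A_k}$. Consider the conditional probability, given the sequences in $A_k$, that some choice of the other positions produces $E$. By the union bound, this probability at level $k-1$ is at most the sum of the conditional expectations of those at level $k$. It is also at most one, so the same induction applies. ∎

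Put $w=\lceil T^{1/4}\rceil$. A segment is *$A$-typical* if the count vector of its columns, restricted to the rows in $A$, is within $T^{3/4}$ of $\ell T\alpha_A$. A segment $I$ of the window is *good* if all of the following hold:

- $F(I)\ge t$ and $I$ is $A_K$-typical;
- every run of $w$ consecutive columns inside $I$ has positive $f_1$-sum;
- every run of $w$ consecutive columns of the window that is disjoint from $I$ has negative $f_1$-sum.

Let $E^g$ be the event that the window contains a good segment. If $(a,b]$ and $(a',b']$ are good in two arrays with the same rows in $A_1$, then
$$|a-a'|<w,\qquad |b-b'|<w.\tag{A.6}$$
Otherwise some run would lie inside one segment and outside the other.

A *$k$-node* is a tuple $(a_j)_{j\in A_k}$ with $a_1\in\{0,L,\dots,(\lfloor n_1/L\rfloor-1)L\}$ and $0\le a_j<n_j$ for $j\ne1$. Its window is $(X^j_{a_j+i})_{1\le i\le L,\,j\in A_k}$. There are $(1+o(1))N_1/L$ nodes at level 1. For $k\ge2$, each $(k-1)$-node extends to exactly $N_k$ nodes at level $k$.

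**Lemma 2.** The event that the window contains a high segment that is not good has negligible $\Lambda$-value. With probability tending to one, the high alignments of the observed sequences are exactly the good segments of the $K$-nodes.

**Proof.** For $|I|=l$, put
$$q_l=Q_I\big[e^{-\theta_K(F(I)-t)};\ F(I)\ge t,\ I\text{ not }A_K\text{-typical}\big].$$
Suppose $l\le2\ell T$. If the count vector is within $T^{2/3}$ of $l\alpha$ and $0\le F(I)-t\le T^{2/3}$, then (A.4) gives $l=\ell T+O(T^{2/3})$, and $I$ is typical. Hoeffding's inequality thus gives $q_l\le Ce^{-cT^{1/3}}$. For $l>2\ell T$, splitting at $F(I)=\frac34l\,\mathbb E_\alpha F$ gives $q_l\le Ce^{-cl}$. Hence $\sum_lq_l^{\theta_1/\theta_K}$ is negligible.

Since $\mathbb E_\alpha f_1>0>\mathbb E_\mu f_1$, the run conditions fail with $Q_I$-probability at most $Le^{-cw}$. Lemma 1 and (A.4), summed over at most $L^2$ segments, prove the first claim. They also show that, with probability tending to one, every high segment of a $K$-node is good, and every high alignment with $0\le a_j<n_j+L$ is typical.

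It remains to exclude boundary positions for the $O(T)$ typical lengths. Restricting some $a_j$ to lie outside $[L,n_j-2L]$ multiplies the bound of Lemma 1 by $e^{-cT}$. Restricting $a_1$ to lie within $2\ell T$ of a multiple of $L$ multiplies it by $O(T/L)$. The total probability is $O(T^{r/2+2}/L)+o(1)=o(1)$. Every remaining high alignment lies both in the observed range and in a unique $K$-node. ∎

Call a $k$-node *typical* if its window contains an $A_k$-typical segment. Two $k$-nodes *meet in* the set $J=\{j\in A_k:|a_j-a'_j|<L\}$.

**Lemma 3.** The expected number of typical $k$-nodes is at most $e^{o(T)}$. The expected number of pairs of distinct typical $k$-nodes that meet in a set $J\notin\{A_0,\dots,A_{k-1}\}$ is $O(e^{-cT})$.

**Proof.** Write $A=A_k$. For $J\subseteq A$ and a fixed segment $I$,
$$P(I\text{ is }A\text{-typical}\mid\text{rows in }J)\le e^{-\ell T(D_A-D_J)+o(T)}.\tag{A.7}$$
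Indeed, the product over $I$ of $\alpha(x_{A\setminus J}\mid x_J)/\mu_{A\setminus J}(x_{A\setminus J})$ has conditional mean one. On the event in question it equals $\exp\{\ell T(D_A-D_J)+O(T^{3/4})\}$. Taking $J=\emptyset$ proves the first claim, since $A$ is tight.

Suppose that two nodes meet in $J\notin\{A_0,\dots,A_k\}$. Their windows are independent given the sequences in $J$. By (A.7), both are typical with probability at most $e^{-\ell T(2D_A-D_J)+o(T)}$. There are at most $e^{T(2\beta(A)-\beta(J))+o(T)}$ such pairs. The product is $e^{T(\ell D_J-\beta(J))+o(T)}$, which is exponentially small because $J$ is not tight.

Suppose next that $J=A$. Then $a_1=a_1'$, so the shift $a'_j-a_j$ is not constant in $j$. Partition $A$ into classes $J_1,\dots,J_m$ of equal shift, where $m\ge2$. We have
$$\alpha_A\ne\alpha_{J_1}\otimes\dots\otimes\alpha_{J_m}.\tag{A.8}$$
Otherwise $\sum_h\ell D_{J_h}=\beta(A)$, and all the disjoint sets $J_h$ would be tight, contrary to (a).

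Fix segments $I$ and $I'$ of typical length in the two nodes, and apply $Q_I$ to the array of the first node. Column $i$ of $I'$ is assembled from $m$ different columns of that array. Its law is therefore $\bigotimes_h\sigma_{i,h}$, with $\sigma_{i,h}\in\{\alpha_{J_h},\mu_{J_h}\}$.

Let $\delta$ be the distance between $\alpha_A$ and the average of these laws over $i\in I'$. Taking the marginal on $J_h$ shows that $\sigma_{i,h}\ne\alpha_{J_h}$ for at most a fraction $C\delta$ of the indices. The two sides of (A.8) are then within $C\delta$ of each other, so $\delta\ge c$.

Each independent column affects at most $r$ columns of $I'$. The bounded differences inequality gives $Q_I(I'\text{ is }A\text{-typical})\le Ce^{-cT}$. Changing the measure back, both segments are typical with probability at most $e^{-\ell TD_A-cT+o(T)}$. There are at most $e^{T\beta(A)+o(T)}$ choices of the nodes and segments, which completes the proof. ∎

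**Proof of Theorem 1.** We use Theorem 1 of Arratia, Goldstein and Gordon (1989) in the following form. Suppose that each indicator $\eta_u$ is independent of the family of indicators outside a neighborhood $\mathcal N_u\ni u$. Then
$$\Big|P\Big(\sum_u\eta_u=0\Big)-e^{-\sum_u\mathbb E\eta_u}\Big|\le b_1+b_2,$$
where $b_1=\sum_u\sum_{u'\in\mathcal N_u}\mathbb E\eta_u\mathbb E\eta_{u'}$ and $b_2=\sum_u\sum_{u'\in\mathcal N_u\setminus\{u\}}\mathbb E\eta_u\eta_{u'}$.

Run (3) with $E=E^g$, and let $p_k(u)$ be the value of $p_k$ at the window of the $k$-node $u$. This value is zero unless $u$ is typical. Put
$$\Pi_k=\prod_{k\text{-nodes }u}(1-p_k(u))\quad(1\le k\le K),\qquad \Pi_0=\exp\Big\{-\sum_{1\text{-nodes }u}\mathbb Ep_1(u)\Big\}.$$

Condition on the sequences $X^{A_{k-1}}$, and set $\eta_u=\mathbf 1\{U_u<p_k(u)\}$ for independent uniform variables $U_u$. Call two nodes neighbors if they meet in a set that intersects $B_k$. The required independence then holds, and (3) gives
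$$\big|\mathbb E[\Pi_k\mid X^{A_{k-1}}]-\Pi_{k-1}\big|\le\min(1,b_1+b_2).\tag{A.9}$$
Lemma 3 gives $\mathbb Eb_2\to0$. The conditional mean of $\eta_u$ depends only on the parent of $u$. Also, at most a fraction $2rL/\min_jn_j$ of the children of any parent are neighbors of a given node. Hence
$$b_1\le\frac{2rL}{\min_jn_j}\Big(\sum_u\mathbb E[p_k(u)\mid X^{A_{k-1}}]\Big)^2.$$
The sum has mean at most $e^{o(T)}$ by Lemma 3, so $b_1\to0$ in probability.

Taking expectations in (A.9) for $k=K,\dots,1$ yields $\mathbb E\Pi_K=\Pi_0+o(1)$. Let $M^*$ be the best $F^*$-score for the sequences in $A_K$. By Lemma 2,
$$P(M^*<t)=\mathbb E\Pi_K+o(1)=e^{-\Lambda(E^g)/L}+o(1)=e^{-\Lambda(E_t)/L}+o(1).$$

We now restore the sequences outside $A=A_K$. Clearly $M\le M^*$. On $\{M^*\ge t\}$, apart from an event of vanishing probability, there is a high $A$-typical alignment. Condition on $X^A$ and fix one, of length $l$. Cut each remaining sequence into $\lfloor n_j/l\rfloor$ disjoint words.

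Call a tuple of these words a *completion* if all the resulting columns lie in the support of $\alpha$ and their count vector is within $2T^{3/4}$ of $\ell T\alpha$. If the words were drawn from $\alpha(\cdot\mid x_A)$, this would have probability tending to one. The likelihood ratio used in (A.7) therefore shows that a given tuple is a completion with probability $e^{-\ell T(D_{[r]}-D_A)+o(T)}$. Given its words in $J\subseteq[r]\setminus A$, the probability is at most $e^{-\ell T(D_{[r]}-D_{A\cup J})+o(T)}$.

Group pairs of tuples by the set $J$ of sequences in which they use the same word. The variance of the number of completions, divided by its squared mean, is at most
$$\sum_{\emptyset\ne J\subseteq[r]\setminus A}\exp\{T(\ell D_{A\cup J}-\ell D_A-\beta(J))+o(T)\}.$$
This tends to zero, because $A$ is tight and $A\cup J$ is not. So a completion exists with probability tending to one. Its score is at least $t$ by Proposition 1(ii), and hence $P(M<t\le M^*)\to0$. ∎

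We need three more lemmas to evaluate $\Lambda(E^g)$.

**Lemma 4.** The limit $H=\lim_v\Psi_v/v$ exists and lies in $(0,1]$.

**Proof.** Recursion (5) is monotone, and it is additive for functions of disjoint sets of columns. It maps $F(I)$ to $F_k(I)$, with $F_0=0$. Moreover, $e^{\theta_1Z_0}$ is an iterated $L^p$ norm of $e^{\theta_1Z}$, with exponents $\theta_k/\theta_1\ge1$.

Split the maximum over $j<v+v'$ into $j<v$ and $j\ge v$. The triangle inequality gives $\Psi_{v+v'}\le\Psi_v+\Psi_{v'}$. Since $\Psi_1=1$, the limit exists and is at most one.

By monotonicity, $\Psi_v\ge\mathbb E\max_{j<v}e^{f_1((0,j])}$. Decompose according to the first maximizing index $j$, and change the law of the first $j$ columns to $\alpha$. Each of the $v$ terms is at least
$$P_\alpha\big(f_1((0,i])>0\text{ for all }i\ge1\big)\,P_\mu\big(f_1((0,i])\le0\text{ for all }i\ge1\big).$$
This is positive because $\mathbb E_\alpha f_1>0>\mathbb E_\mu f_1$. ∎

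The next lemma is a local limit theorem, proved by the Fourier method of Stone (1965) and Breiman (1968).

**Lemma 5.** Consider independent random elements of a finite set, each having one of finitely many fixed laws. Suppose that each law is used between $cT$ and $CT$ times. Let $f$ be a real function, and let $\Delta$ be the set of differences $f(x)-f(x')$ with $x,x'$ in the support of the same law. Assume $\Delta\ne\{0\}$. Let $z$ be the count vector, minus a deterministic vector, divided by $\sqrt T$. Put $\xi=\sqrt T\langle f,z\rangle+e_n$, with $e_n$ deterministic.

(i) For any $c_1,c_2>0$, the quantity $\sqrt T\,\mathbb Ee^{-c_1|\xi|+c_2|z-\mathbb Ez|}$ is bounded, uniformly in $e_n$ and in the numbers of uses.

(ii) Suppose that the numbers of uses divided by $T$ converge, that $\mathbb Ez$ converges, and that $e_n=o(\sqrt T)$. Let $\zeta$ be the Gaussian limit of $z$, and $\phi$ the density of $\langle f,\zeta\rangle$ at zero. Let $\varphi$ be continuous apart from a possible jump at $\xi=0$, with $|\varphi(\xi,z)|\le Ce^{-c|\xi|}$. If $\Delta$ generates a dense subgroup of $\mathbb R$, then
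$$\sqrt T\,\mathbb E\varphi(\xi,z)\to\phi\int_{\mathbb R}\mathbb E[\varphi(y,\zeta)\mid\langle f,\zeta\rangle=0]\,dy.$$
If $f$ and $\xi$ are integer-valued and $\Delta$ generates $\mathbb Z$, the same holds with a sum over $y\in\mathbb Z$.

(iii) Suppose that there is only one law, and that the number of elements is increased by an independent uniform variable on $\{0,\dots,w-1\}$. Then in (ii) it suffices that the values of $f$ on the support generate a dense subgroup, or $\mathbb Z$, respectively.

**Proof.** (i) Split the elements of each law into two halves, and write $z-\mathbb Ez=z'+z''$ accordingly. Then $e^{c_2|z'+z''|}\le e^{2c_2|z'|}+e^{2c_2|z''|}$, and both terms have bounded mean by Hoeffding's inequality. Given either half, the other contains at least $cT$ i.i.d. non-constant summands of $\xi$. By the Kolmogorov–Rogozin inequality, $\xi$ then lies in any unit interval with conditional probability at most $C/\sqrt T$. Summing over unit intervals proves (i).

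(ii) Fix a vector $u$, and put $\psi_n(s)=\mathbb Ee^{is\xi/\sqrt T+i\langle u,z\rangle}$. For a law $q$ and real numbers $b_x$,
$$\Big|\sum_xq(x)e^{ib_x}\Big|^2=1-2\sum_{x,x'}q(x)q(x')\sin^2\frac{b_x-b_{x'}}2.$$
Together with $\sin^2(a+b)\ge\frac12\sin^2a-b^2$, this gives
$$|\psi_n(s)|\le C\exp\Big\{-cT\sum_{\delta\in\Delta}\sin^2\frac{s\delta}{2\sqrt T}\Big\}.\tag{A.10}$$
In the dense case, the right side is at most $Ce^{-cs^2}$ on $|s|\le R\sqrt T$, for each fixed $R$.

Let $\chi$ be continuous and integrable, with a compactly supported Fourier transform. Then
$$\sqrt T\,\mathbb E[\chi(\xi)e^{i\langle u,z\rangle}]=\frac1{2\pi}\int\hat\chi(s/\sqrt T)\psi_n(s)\,ds\to\phi\int\chi(y)\,dy\ \mathbb E[e^{i\langle u,\zeta\rangle}\mid\langle f,\zeta\rangle=0],$$
by the central limit theorem and dominated convergence.

Choose such a $\chi$ that is positive everywhere, for example a sum of two Fejér kernels with incommensurable scales. Apply the display to $\chi(y)e^{is_0y}$ for every $s_0$. Lévy's continuity theorem gives weak convergence of the measures $\sqrt T\chi(y)P(\xi\in dy,z\in\cdot)$. This proves the claim for compactly supported $\varphi$, and (i) controls the tails. In the integer case, use Fourier inversion on $|s|\le\pi\sqrt T$, where the same Gaussian bound holds.

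(iii) The characteristic function acquires the factor $w^{-1}\sum_{j<w}\hat q^{\,j}$, where $\hat q=\mathbb Ee^{i(sf(x)+u_x)/\sqrt T}$. For fixed $s$ this factor tends to one, since $w=o(\sqrt T)$. For a small fixed $\delta_0$, the Gaussian bound still holds on $|s|\le\delta_0\sqrt T$. On the rest of the range of integration, the assumption on the values gives $|1-\hat q|\ge c$, so the factor is $O(1/w)$. The right side of (A.10) has bounded integral over that range, as one sees by keeping a single nonzero $\delta$. This part therefore contributes $o(1)$. ∎

Put $v=\lceil T^{1/3}\rceil$, so that $w\ll v\ll\sqrt T$. For $I=(a,b]$ of length $l$, let
$$E^{(l)}=\Big\{\max_{0\le i,j<v}F((a-i,b+j])\ge t\Big\}.$$
Its $\Lambda$-value does not depend on $a$.

**Lemma 6.** Under (a)–(c), the function $\gamma_0$ is integrable, and
$$\sum_{\ell T/2\le l\le2\ell T}\Lambda(E^{(l)})=\Psi_v^2\,e^{-\theta_1(t-m_n)}\Big\{\int\gamma_0(z)\,dz+o(1)\Big\}.$$

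**Proof.** *An exact recursion.* Write $E^{(l)}=\{F(I)+Z\ge t\}$, where $Z$ is the sum of the best extensions at the two ends. Apply (5) to $Z$. Then $0\le Z_k\le Cv$ and $e^{\theta_1Z_0}=\Psi_v^2$. Define
$$t_K=t,\qquad t_{k-1}=t_k-\frac{\log N_k-\frac12\epsilon_k\log T}{\theta_k},\qquad \xi_k=F_k(I)+Z_k-t_k.$$
By (4) and (A.3),
$$e^{-\theta_1t_0}=T^{-1/2}e^{-\theta_1(t-m_n)},\qquad t_k=\ell T\,\mathbb E_\alpha F_k+o(\sqrt T).$$

Let $z_k$ be the count vector of $I$ on the rows in $A_k$, minus $\ell T\alpha_{A_k}$, divided by $\sqrt T$. In particular, $z_0=(l-\ell T)/\sqrt T$. Uniformly over the array,
$$\xi_k=\sqrt T\langle F_k,z_k\rangle+o(\sqrt T).\tag{A.11}$$

Let $Q$ have density $\prod_k\exp\{f_k(I)+\theta_k(Z_k-Z_{k-1})\}$. The $k$th factor has conditional mean one given $\mathcal F_{k-1}$. Under $Q$, the columns of $I$ are i.i.d. with law $\alpha$ and independent of the end columns.

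Define $\gamma_{k,n}$ by $\Lambda_k=e^{\theta_{k+1}\xi_k}\gamma_{k,n}$ for $0\le k<K$. Then (3) becomes
$$\gamma_{k-1,n}=T^{\epsilon_k/2}\,Q[\varphi_k\mid\mathcal F_{k-1}],\tag{A.12}$$
where
$$\varphi_K=e^{-\theta_K\xi_K}\mathbf 1\{\xi_K\ge0\},\qquad \varphi_k=e^{-\theta_k\xi_k}\big(1-\exp\{-\gamma_{k,n}e^{\theta_{k+1}\xi_k}\}\big)\quad(k<K).$$
In particular,
$$\Lambda(E^{(l)})=\Psi_v^2\,e^{-\theta_1(t-m_n)}\,T^{-1/2}\gamma_{0,n}.\tag{A.13}$$

*Domination.* Since $\varphi_K\le1$ and $\varphi_k\le\gamma_{k,n}^{\rho_k}$, all the variables $\varphi_k$ and $\gamma_{k,n}$ are at most $CT^{r/2}$.

Let $\mathcal B_k$ be the event that each $x\in\mathcal V_{A_k}$ occurs at least $2^{-k}l\alpha_{A_k}(x)$ times in $I$. The event $\mathcal B_0$ always holds. On $\mathcal B_{k-1}$, we have $Q(\mathcal B_k^c\mid\mathcal F_{k-1})\le Ce^{-cT}$. Thus $\mathcal B_k^c$ contributes $O(e^{-cT})$ to (A.12).

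Put $h_k=(Q[F(I)\mid\mathcal F_k]-t)/\sqrt T$. We claim that
$$\gamma_{k,n}\le Ce^{-c|h_k|}\quad\text{on }\mathcal B_k,\qquad0\le k<K.\tag{A.14}$$
We argue downward in $k$. If $\epsilon_k=1$, then on $\mathcal B_k$,
$$\varphi_k\le Ce^{-c|\xi_k|-c|h_k|}.$$
For $k=K$, this follows from $h_K=(\xi_K-Z)/\sqrt T$. For $k<K$, it follows from (A.14) and the bounds
$$\varphi_k\le\gamma_{k,n}e^{(\theta_{k+1}-\theta_k)\xi_k},\qquad\varphi_k\le\gamma_{k,n}^{\rho_k/2}e^{-\theta_k\xi_k/2}.$$
If $\epsilon_k=0$, we use $\varphi_k\le\gamma_{k,n}$ instead.

Next, $|h_k-h_{k-1}|\le C|z_k-Q[z_k\mid\mathcal F_{k-1}]|$. Condition on $\mathcal F_{k-1}$ and on the end columns. Apply Lemma 5(i) with $f=F_k$ if $\epsilon_k=1$, and Hoeffding's inequality if $\epsilon_k=0$. This gives $\gamma_{k-1,n}\le Ce^{-c|h_{k-1}|}+Ce^{-cT}$ on $\mathcal B_{k-1}$. Since $|h_{k-1}|\le C\sqrt T$, the claim follows.

*Convergence.* We show by downward induction that, for $1\le k<K$ and every $R$,
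$$\gamma_{k,n}-\gamma_k(z_k)\to0\quad\text{uniformly on }\{|z_k|\le R\}.\tag{A.15}$$
The uniformity includes $l$ and the end columns. To treat $\gamma_{k-1,n}$ for $k\ge2$, it suffices to take any sequence of configurations with $z_{k-1}\to z$. Conditionally on them, $z_k$ converges in law to $\zeta_k(z)$. The variable $\langle F_k,\zeta_k(z)\rangle$ is non-degenerate, because $f_k$ is not a function of $x_{A_{k-1}}$.

Suppose $\epsilon_k=1$. By (A.14) and Lemma 5(i), the region $|\xi_k|+|z_k|>R'$ contributes arbitrarily little to (A.12) when $R'$ is large. On the remaining region, if $k<K$, (A.15) lets us replace $\gamma_{k,n}$ by $\gamma_k(z_k)$.

Now condition on the end columns and apply Lemma 5(ii), using (c) and (A.11). The limit is the same for every sequence of shifts $e_n=o(\sqrt T)$, so the convergence is uniform in the end columns. For $k=K$ the limit is $\gamma_{K-1}(z)$. For $k<K$ it is the first line of (6), because
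$$\int_{\mathbb R}e^{-\theta_ky}\big(1-\exp\{-\gamma e^{\theta_{k+1}y}\}\big)dy=\theta_k^{-1}\Gamma(1-\rho_k)\gamma^{\rho_k}.$$

Suppose $\epsilon_k=0$. Then $\varphi_k$ is bounded on $\mathcal B_k$. It approaches $\gamma_{k,n}$ as $\xi_k\to-\infty$ and zero as $\xi_k\to+\infty$, uniformly for bounded $\gamma_{k,n}$. The central limit theorem and (A.11) give the second line of (6). This proves (A.15).

At $k=1$, use the same argument with Lemma 5(iii) in place of (ii). It shows that the average of $\gamma_{0,n}$ over $w$ consecutive lengths, starting at $\ell T+z\sqrt T+o(\sqrt T)$, tends to $\gamma_0(z)$. By (A.14), $\gamma_{0,n}\le Ce^{-c|z_0|}$. Dominated convergence gives $T^{-1/2}\sum_l\gamma_{0,n}\to\int\gamma_0<\infty$, and (A.13) completes the proof. ∎

**Proof of Theorem 2.** In the tree of (A.5), let $\mathcal G\subset\mathbb Z^2$ be the set of pairs $(a,b)$ for which $(a,b]$ is good at some level-$K$ vertex. Then $\Lambda(E^g)=N_1P(\mathcal G\ne\emptyset)$. All vertices share the rows in $A_1$. By (A.6), $\mathcal G$ has diameter less than $w$ in each coordinate.

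Consider the boxes $R_{a,b}=(a-v,a]\times[b,b+v)$. If $\mathcal G$ is nonempty, it meets between $v^2$ and $(v+w)^2$ of them. Therefore
$$\Lambda(E^g)=\frac{1+o(1)}{v^2}\sum_{a,b}N_1P(\mathcal G\cap R_{a,b}\ne\emptyset).$$
Only terms with $0\le a\le L$ and $\ell T/2\le b-a\le2\ell T$ can be nonzero. Each is at most $\Lambda(E^{(b-a)})$. If $v\le a\le L-3\ell T$, all the segments of the box lie in the window, and Lemma 2 shows that this bound is attained up to a negligible error. Lemmas 4 and 6 now give
$$\frac{\Lambda(E^g)}L=\frac{1+o(1)}{v^2}\sum_l\Lambda(E^{(l)})+o(1)=C_*e^{-\theta_1(t-m_n)}+o(1).\tag{A.16}$$
They also give $0<C_*<\infty$.

By Lemma 2, $\Lambda(E_t)-\Lambda(E^g)$ is negligible. Theorem 1 thus proves the claim along every sequence $t=m_n+O(1)$, and hence uniformly on bounded ranges of $t-m_n$. Monotonicity in $t$ gives uniformity over all thresholds. ∎

**Proof of Theorem 3.** (i) With probability tending to one, the conclusion of Lemma 2 holds, and no pair counted in Lemma 3 exists at any level. Take two high alignments. Their $K$-nodes are either equal or meet in one of $A_0,\dots,A_{K-1}$. In both cases they meet in some $A_k$, and the alignments do not overlap outside $A_k$.

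If $k\ge1$, their ancestors at level $k$ are typical and meet in all of $A_k$, so they are equal. By (A.6), the alignments then overlap in every sequence of $A_k$. It follows that overlapping in all of $A_k$ is equivalent to having the same ancestor at level $k$, which proves (i).

(ii) Mark each $k$-node independently with probability $1-s$. By (i), up to $o(1)$, $\mathbb Es^{\nu_k}$ is the probability that no marked node has a good segment among its descendants at level $K$.

Condition on the marks, and apply (A.9) at levels $K,\dots,k+1$ to the descendants of the marked nodes. Restricting the set of nodes can only decrease $b_1$ and $b_2$. Averaging over the marks gives
$$\mathbb Es^{\nu_k}=\mathbb E\prod_{k\text{-nodes }u}\{1-(1-s)p_k(u)\}+o(1).$$
The remaining applications of (A.9) produce recursion (3) with $N_k$ replaced by $(1-s)N_k$. The proof of (A.16) uses the numbers $N_i$ only through (4) and $\log N_i=\beta(B_i)T+o(\sqrt T)$. It therefore applies with $m_n$ replaced by $m_n+\theta_k^{-1}\log(1-s)$, which gives the stated formula. ∎
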